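# Sparse Learning with Covariates Missing Not at Random: Optimal Rates under Unknown Self-Masking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse regression when each covariate is missing with a probability that depends, in an unknown way, on its own value. The design distribution is also unknown. Neither the missingness mechanism nor the design covariance is identifiable, and complete cases can be exponentially rare in the sparsity $k$. We show that the coefficients can nevertheless be estimated in polynomial time from polynomially many samples. For piecewise constant mechanisms, the error in high dimensions is $\mathcal O(k\sqrt{\log d/N})$, and we prove that this rate is minimax optimal. For arbitrary mechanisms of bounded variation, we show that the threshold for consistent estimation is $N\asymp k^2\log d$. We further obtain polynomial sample complexity for sparse logistic and Poisson regression.

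## 1 Introduction

Sparse learning is most useful when many variables are recorded for each subject, and in such data almost no record is complete. The reason an entry is absent is often the entry itself: weak signals drop out of an assay, and high incomes go unreported. Formally, we consider the linear model

$$y=\langle\theta^*,x\rangle+\xi,\qquad x\in\mathbb R^d,\quad \|\theta^*\|_0\le k. \tag{1.1}$$

A mask $m\in\{0,1\}^d$ has independent entries given $(x,y)$, with

$$\mathbb P(m_j=1\mid x,y)=\pi_j(x_j). \tag{1.2}$$

We observe $y$, $m$, and those $x_j$ for which $m_j=1$. The functions $\pi_j$ and the law of $x$ are unknown. Mechanism (1.2) is called *self-masking*, and is a standard example of data missing not at random.

When every $\pi_j$ is constant, the problem is well understood. Loh and Wainwright (2012) build unbiased estimates $\widehat\Gamma$ of $\Sigma=\mathbb E xx^\top$ and $\widehat b$ of $\mathbb E yx$, and minimize $\frac12\theta^\top\widehat\Gamma\theta-\widehat b^\top\theta$. Li et al. (2016, Remark 3.12) take this loss as their example of a nonconvex objective, and solve it by variance reduced hard thresholding. The error has the order $\sqrt{k\log d/N}$, as for complete data; see also Rosenbaum and Tsybakov (2013).

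This approach requires an estimate of $\Sigma$, and under self-masking no consistent estimate exists (Remark 3.9). The classical alternative is to discard incomplete records. That is valid under (1.2), but if each entry is seen with probability $1/2$, it takes about $2^k$ samples to see the relevant covariates together once. To our knowledge, no estimator with sample size subexponential in $k$ was known for (1.1)–(1.2) under general designs, even with unlimited computation.

To remove the exponential cost, we propose a *self-calibrated selector* (SCS). It rests on one identity. Using a wrong mechanism for covariate $j$ causes an error in the $j$-th column of the normal equations. That error, *multiplied by $\theta_j^*$*, is a combination of observable moments that vanish for the true mechanism. Hence the data can leave a column uncertain only when its coefficient is small. SCS measures the uncertainty of each column and then solves a convex program that charges each coefficient for it. Our results are as follows.

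1. For piecewise constant mechanisms with unknown breakpoints, SCS runs in polynomial time and has error $\mathcal O(k\sqrt{\log(dN)/N})$.
2. In high dimensions, no estimator has a better rate. This holds even if the mechanism is known to be one of two candidates, one of which is constant.
3. For the nonparametric class of mechanisms of bounded variation, SCS attains the optimal consistency threshold. It also attains the rate $N^{-1/2}$, up to a logarithm, with a prefactor polynomial in $k$.
4. For sparse logistic and Poisson regression, $\mathcal O(k^3\log d)$ samples suffice for any fixed accuracy. This estimator uses exhaustive search.

Several earlier ideas enter the method. Calibrating inverse probabilities against auxiliary variables is due to d'Haultfoeuille (2010), among others. Mohan et al. (2018) use linear relations as proxies for a self-masked variable. W. Li et al. (2023) show that a mean can be identified when the mechanism is not. Our last step is a relative of the Dantzig selector (Candès and Tao, 2007) and of the matrix uncertainty selector (Rosenbaum and Tsybakov, 2013). In our setting, the proxy for each covariate involves the unknown coefficients and all the other covariates, which are themselves self-masked. Section 5 gives further comparisons.

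Section 2 presents the algorithm, and Section 3 gives the upper and lower bounds. Section 4 treats generalized linear models. The main proofs are in Section 6, and the proofs of the lemmas are in the Appendix.

## 2 Algorithm

**Notation** Let $\|v\|_\Sigma^2=v^\top\Sigma v$. For $f:[-1,1]\to\mathbb R$, let $\|f\|_{\rm BV}$ be $\sup|f|$ plus the total variation of $f$. This norm is submultiplicative. We have $2N$ independent samples, split into two halves with averages $\widehat{\mathbb E}_1$ and $\widehat{\mathbb E}_2$. We assume $d,N\ge2$ and write $L=\log(dN)$. Note that $m_jf(x_j)$ is always observed.

We describe a mechanism by its weights $w_j^*=1/\pi_j$. These lie in a known class $\mathcal W$ contained in

$$\mathcal W_\infty=\{w:\ w\ge1,\ \|w\|_{\rm BV}\le V\}.$$

The class $\mathcal W_\infty$ contains every monotone or unimodal mechanism with $\pi_j\ge3/V$. We write $\mathcal W_q$ for its members that are piecewise constant on at most $q$ intervals. If the covariates take at most $q$ values, then $\mathcal W_q$ covers every self-masking mechanism with $\pi_j\ge q/V$.

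**Instruments** An *instrument* is a tuple $a=(a_1,\dots,a_d)$ of functions on $[-1,1]$. Set

$$I_a=\sum_i m_ia_i(x_i),\qquad |a|=\sum_i\|a_i\|_{\rm BV}.$$

Let $I_a^{(j)}$ and $I_a^{(j,l)}$ denote the sum $I_a$ with the indicated indices omitted. We use the symmetric convex set

$$\mathcal A=\Big\{a:\ \max_i\|a_i\|_{\rm BV}\le1,\quad |a|\le2\sqrt k,\quad \widehat{\mathbb E}_1I_a^2\le1\Big\}.$$

The columns and residuals of the weighted normal equations are

$$K_j(a,f)=\mathbb E\big[I_a^{(j)}m_jf(x_j)x_j\big],$$

$$\mathcal R(a,w,\theta)=\mathbb E[I_ay]-\sum_j\theta_j\Big(\mathbb E[m_ja_j(x_j)x_j]+K_j(a,w_j)\Big).$$

We write $\widehat K_j^1,\widehat K_j^2$ for the versions of $K_j$ computed on the two halves, and $\widehat{\mathcal R}$ for the version of $\mathcal R$ computed on the second half.

A candidate weight $w$ for covariate $j$ is checked through $e_j(w)=m_jw(x_j)-1$. The variable $e_j(w_j^*)$ has mean zero given $x$, $y$ and the other masks. We test it against the family $\mathcal T_j(a)$, which consists of

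$$T_0=I_a^{(j)}y\qquad\text{and}\qquad T_{l,f}=m_lx_l\big(I_a^{(j,l)}f(x_l)+a_l(x_l)\big),\quad l\ne j,\ \|f\|_{\rm BV}\le V.$$

**Algorithm** Testing against all of $\mathcal A$ would lose a factor $\sqrt k$ in our analysis. We therefore use the first half of the data to select a finite set $\mathcal A_j\subset\mathcal A$ for each column. There are two options, each with associated parameters $A$ and $\varepsilon$.

- *Option I* ($A=1$, $\varepsilon>0$). From the first half, form a finite $\varepsilon$-net $\mathcal N_j$ of $\mathcal W$ in the seminorm $\|f\|_j=(\widehat{\mathbb E}_1m_jf(x_j)^2)^{1/2}$. For each pair $w,w'\in\mathcal N_j$, put into $\mathcal A_j$ one maximizer of $\widehat K_j^1(a,w-w')$ over $\mathcal A$.
- *Option II* ($A=4\sqrt k$, $\varepsilon=0$). Let $\mathcal A_j$ consist of zero and all instruments whose only nonzero entry is $a_i(x)=\frac12\mathbf 1\{x\ge c\}$. Here $i\in[d]$, and $c$ is a value of $x_i$ observed in the first half.

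Let $M$ be a deterministic bound on the sizes of the sets $\mathcal A_j$. With $C_0$ the absolute constant of Lemma 6.1, set

$$s=\log(128d^2N^3M),\qquad \eta=4C_0V^2\sqrt{s/N},\qquad t=14Ak\eta+8\varepsilon. \tag{2.1}$$

---

**Algorithm 1** Self-Calibrated Selector (SCS). The output is $0$ if $k\eta>1$ or if some step is infeasible.

**Input:** the samples, the sparsity $k$, the class $\mathcal W$, and Option I or II.

**for** $j=1,\dots,d$ **do**

- (S1) Construct $\mathcal A_j$.
- (S2) Choose any $\widehat w_j$ in the plausible set
$$\widehat{\mathcal W}_j=\big\{w\in\mathcal W:\ |\widehat{\mathbb E}_2[e_j(w)T]|\le\eta\ \text{ for all }a\in\mathcal A_j,\ T\in\mathcal T_j(a)\big\}.$$
- (S3) Compute the uncertainty $u_j=\max_{a\in\mathcal A_j}\sup_{w\in\widehat{\mathcal W}_j}|\widehat K_j^2(a,w-\widehat w_j)|$.

**end for**

**Output:** a minimizer $\widehat\theta$ of $\|\theta\|_1$ subject to

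$$\sum_ju_j|\theta_j|\le9k\eta\qquad\text{and}\qquad\sup_{a\in\mathcal A}|\widehat{\mathcal R}(a,\widehat w,\theta)|\le t. \tag{2.2}$$

---

The weights $\widehat w_j$ need not converge to $w_j^*$, and the uncertainties $u_j$ need not converge to zero.

## 3 Theory

We work with the following class of models.

**Definition 3.1.** The class $\mathcal M(k,\lambda,\mathcal W)$ consists of the models (1.1)–(1.2) that satisfy these conditions:

1. $x\in[-1,1]^d$, and $v^\top\Sigma v\ge\lambda\|v\|_2^2$ whenever $\|v\|_1\le2\sqrt k\|v\|_2$.
2. $\|\theta^*\|_0\le k$ and $\|\theta^*\|_1\le1$.
3. $\mathbb E[\xi\mid x]=0$ and $\mathbb E[e^{c\xi}\mid x]\le e^{c^2/2}$ for all $c\in\mathbb R$.
4. $w_j^*\in\mathcal W$ for all $j$.

The first condition is the usual restricted eigenvalue condition, and it forces $\lambda\le1$. The dependence between covariates is otherwise arbitrary. If $\|\theta^*\|_1$ and the noise level are bounded by $\tau$ instead of $1$, we divide $y$ by $\tau$, and all error bounds are multiplied by $\tau$.

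### 3.1 Upper Bounds

Two lemmas drive the analysis. The first is the identity described in the introduction.

**Lemma 3.2.** For every $a\in\mathcal A$, every $j$, and every bounded $w$,

$$\theta_j^*\,K_j(a,w-w_j^*)=\mathbb E[e_j(w)T_0]-\sum_{l\ne j}\theta_l^*\,\mathbb E[e_j(w)T_{l,w_l^*}]. \tag{3.1}$$

The right side involves the unknown $\theta_l^*$ and $w_l^*$. Step (S2) controls each expectation for every possible $w_l^*$, so the $d$ mechanisms can be treated separately.

The second lemma shows that the few instruments in $\mathcal A_j$ detect every error in column $j$.

**Lemma 3.3.** For $a\in\mathcal A$ and $f=w-w'$ with $w,w'\in\mathcal W$,

$$|\widehat K_j^1(a,f)|\le A\max_{a'\in\mathcal A_j}|\widehat K_j^1(a',f)|+8\varepsilon.$$

The lemmas are proved in Appendices 7.1 and 7.2. We now state the main upper bound.

**Theorem 3.4.** For every model in $\mathcal M(k,\lambda,\mathcal W)$, with probability at least $1-1/N$, the output of SCS satisfies

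$$\sqrt\lambda\,\|\widehat\theta-\theta^*\|_2\le\|\widehat\theta-\theta^*\|_\Sigma\le\frac{12V}{\sqrt\lambda}\,(14Ak\eta+8\varepsilon).$$

The proof is in Section 6.1. In stating running times, we follow the convention that linear and second-order cone programs are solved exactly in polynomial time.

**Corollary 3.5.** Fix $V$ and $q$. SCS can be run in time polynomial in $d$ and $N$ so that the following bounds hold with probability at least $1-1/N$. The constant $C$ depends only on $V$ and $q$.

(a) Over $\mathcal M(k,\lambda,\mathcal W_q)$,
$$\|\widehat\theta-\theta^*\|_2\le\frac C\lambda\,k\sqrt{\frac LN}.$$

(b) Over $\mathcal M(k,\lambda,\mathcal W_\infty)$,
$$\|\widehat\theta-\theta^*\|_2\le\frac C\lambda\min\left\{k^{3/2}\sqrt{\frac LN},\ \ k\sqrt{\frac LN}+L^{-1/3}\right\}.$$

See Section 6.2 for the proof.

**Remark 3.6.** The result is also of interest without sparsity. For $k=d$ it gives a sample size polynomial in $d$, whereas complete-case analysis can require $2^{\Omega(d)}$ samples.

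### 3.2 Lower Bound

The rate in Corollary 3.5(a) exceeds the complete-data rate by a factor $\sqrt k$. This loss is unavoidable. Define two weights in $\mathcal W_3$, for $V\ge7$, by

$$w^{(0)}(x)=2,\qquad w^{(1)}(x)=1+2\cdot\mathbf 1\{|x|>1/2\}.$$

**Theorem 3.7.** Let $2\le k\le d$ and $\lambda\le1/4$, and suppose that $\mathcal W$ contains $w^{(0)}$ and $w^{(1)}$. For every estimator $\widehat\theta$, there is a model in $\mathcal M(k,\lambda,\mathcal W)$ under which, with probability at least $1/4$,

$$\|\widehat\theta-\theta^*\|_2\ge c\,\min\left\{1,\ k\sqrt{\frac{\log(1+d/k^2)}N}\right\}.$$

Here $c>0$ is an absolute constant. If $N\ge k^2\log^2d$, the noise can be taken standard Gaussian and independent of $x$.

The proof is in Section 6.3.

**Remark 3.8.** Fix $V\ge7$, $q\ge3$ and $\lambda\le1/4$. Consider the regime $d\ge k^3$, $k\ge2$ and $\log N=\mathcal O(\log d)$. The two bounds then have the following consequences.

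**(I)** The minimax rate over $\mathcal M(k,\lambda,\mathcal W_q)$ is $\min\{1,k\sqrt{\log d/N}\}$, and it is attained in polynomial time.

**(II)** Uniformly consistent estimation over $\mathcal M(k,\lambda,\mathcal W_\infty)$ is possible if and only if $k^2\log d/N\to0$. When it is possible, it is possible in polynomial time.

The lower bound also shows that the cardinality assumption is essential. With complete data, the bound $\|\theta^*\|_1\le1$ alone gives consistency for $N\gg\log d$. Under self-masking, taking $k=\lfloor\sqrt d\rfloor$ shows that it gives no consistency for $d\ge N$.

**Remark 3.9** (Non-identifiability). Section 6.3 constructs two pairs of a design and a mechanism whose observed covariates have exactly the same law. In the first, entries are missing completely at random and $\Sigma_{12}=0$. In the second, $\Sigma_{12}=1/8$. When $\theta^*=0$, no amount of data distinguishes them. Thus neither $\Sigma$ nor the mechanism is identifiable in the class where Theorem 3.4 holds.

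## 4 Extension to Generalized Linear Models

We now replace (1.1) by logistic or Poisson regression with linear predictor $\langle\theta^*,x\rangle$. We keep conditions 1 and 4 of Definition 3.1 with $\mathcal W=\mathcal W_\infty$, and assume $\|\theta^*\|_0\le k$ and $\|\theta^*\|_1\le R$. Write $y_c=\mathbf 1\{y=c\}$. Both models satisfy

$$\mathbb E[y_1\mid x,m]=e^{\langle\theta^*,x\rangle}\,\mathbb E[y_0\mid x,m],\qquad \mathbb E[y_0\mid x]\ge\exp(-e^R). \tag{4.1}$$

The exponential factorizes over coordinates. Goel et al. (2019) used this fact to learn Ising models with entries missing completely at random. We combine it with calibration.

Let $\mathcal P_B$ be the set of products $G=\prod_l(1+m_lf_l(x_l))$ with $\sum_l\|f_l\|_{\rm BV}\le B$. Let $\mathcal P_B^{(j)}$ be the subset with $f_j=0$. Set

$$\kappa=3e^R,\qquad B_0=\kappa(1+VR),\qquad B=\kappa(VR+B_0),\qquad \eta=C_1\sqrt{L/N},$$

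where $C_1=C_1(V,R)$ is sufficiently large. Call $w\in\mathcal W_\infty$ *plausible for $j$* if

$$|\widehat{\mathbb E}_1[y_c\,e_j(w)\,G]|\le\eta\qquad\text{for all }c\in\{0,1\},\ G\in\mathcal P_B^{(j)}.$$

For a single function $a$, define

$$\psi_i(a,w,\theta)=m_ia(x_i)\Big[y_1-y_0e^{\theta_ix_i}\prod_{l\ne i}\big(1+m_lw_l(x_l)(e^{\theta_lx_l}-1)\big)\Big].$$

Let $\widehat\theta$ be any $k$-sparse vector with $\|\widehat\theta\|_1\le R$ that fits under every plausible mechanism. By this we mean that $|\widehat{\mathbb E}_1\psi_i(a,w,\widehat\theta)|\le10k\eta$ for all $i$, all $\|a\|_{\rm BV}\le1$, and all $w$ with each $w_j$ plausible for $j$. Set $\widehat\theta=0$ if there is no such vector.

**Theorem 4.1.** With probability at least $1-1/N$,

$$\|\widehat\theta-\theta^*\|_2\le\frac{C(V,R)}\lambda\,k^{3/2}\sqrt{\frac LN}.$$

The proof is in Section 6.4. We do not claim that this estimator is computable in polynomial time.

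## 5 Discussion

Table 1 summarizes the comparison for the linear model.

**Table 1:** Sparse linear regression with missing covariates and an unknown design.

| Method | Mechanism | Guarantee |
|---|---|---|
| Corrected loss (Loh and Wainwright, 2012; Li et al., 2016) | independent of the data | error $\sqrt{k\log d/N}$ |
| Complete cases | unknown function of $x$ | may need $2^{\Omega(k)}$ samples |
| SCS | unknown, in $\mathcal W_q$ | error $k\sqrt{L/N}$, optimal in the regime of Remark 3.8 |
| SCS | unknown, in $\mathcal W_\infty$ | consistent for $N\gg k^2L$; error at most $k^{3/2}\sqrt{L/N}$ |

Other work on self-masking assumes more structure. Y. Li et al. (2023) identify the whole distribution in fixed dimension under a completeness condition, which Remark 3.9 shows can fail in our class. Sportisse et al. (2020) assume a probabilistic PCA model. Bhattacharyya et al. (2025) assume Gaussian data and known censoring sets.

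A different line of work lets a fraction of the records follow an arbitrary mechanism (Verchand et al., 2026). For linear regression with partially observed covariates, the preprint arXiv:2612.36050 obtains in polynomial time an error proportional to the square root of that fraction. In our model, every record is informatively masked, and the error tends to zero.

Three questions remain open. For $\mathcal W_\infty$ and large $N$, our bounds on the prefactor of $N^{-1/2}$ differ by $\sqrt k$, apart from logarithms. Our lower bound uses a design with a common factor, so a faster rate may be possible when the restricted condition number is bounded. Finally, we do not know an efficient version of Theorem 4.1.

## 6 Proofs of Main Results

### 6.1 Proof of Theorem 3.4

We use the following concentration bound, proved in Appendix 7.3.

**Lemma 6.1.** There is an absolute constant $C_0\ge1$ with the following property. Let $h$ be a function of $(x,m,y)$ with $|h|\le b(x,m)(1+|\xi|)$, where $0\le b\le D$ and $\mathbb Eb^2\le16$. Let $s\ge1$ satisfy $D^2s\le N$, and fix $i,j\in[d]$. With probability at least $1-16N^2e^{-s}$, an average $\widehat{\mathbb E}$ of $N$ samples satisfies

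$$\big|(\widehat{\mathbb E}-\mathbb E)[h\,f(x_i)g(x_j)]\big|\le C_0\|f\|_{\rm BV}\|g\|_{\rm BV}\sqrt{s/N}\qquad\text{for all }f,g.$$

If $k\eta>1$, then $\widehat\theta=0$. The theorem then holds because $\theta^*$ is $k$-sparse and $\|\theta^*\|_\Sigma\le1$. We therefore assume $k\eta\le1$, which implies $4ks\le N$.

**Part 1: Concentration.** For all $i,j$, apply Lemma 6.1 to $m_im_j$ and $m_im_jx_j$ on the first half, and to $m_iy$ and $m_im_jx_j$ on the second half. Recall that $C_0\sqrt{s/N}=\eta/(4V^2)$ and $V\ge1$. Expanding the sums gives

$$|(\widehat{\mathbb E}_1-\mathbb E)I_a^2|\le|a|^2\eta/4, \tag{6.1}$$

$$|(\widehat K_j^1-K_j)(a,f)|\le|a|\eta/2, \tag{6.2}$$

$$|(\widehat{\mathcal R}-\mathcal R)(a,w,\theta)|\le|a|\eta/2. \tag{6.3}$$

These hold for all $a$, all $\|f\|_{\rm BV}\le2V$, all $w\in\mathcal W^d$ and all $\|\theta\|_1\le1$.

By (6.1), every $a\in\mathcal A$ has $\mathbb EI_a^2\le2$. Each summand of $I_a$ is bounded by $1$. Hence $I_a^{(j)}$ and $I_a^{(j,l)}$ have second moments at most $16$, and they are bounded by $2\sqrt k$.

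Condition on the first half, which fixes the sets $\mathcal A_j$. For each $j$, $a\in\mathcal A_j$ and $l\ne j$, apply Lemma 6.1 on the second half, with $D=2\sqrt k$, to

$$I_a^{(j)}y,\qquad m_lx_lI_a^{(j,l)},\qquad m_lx_la_l(x_l),$$

to their products with $m_j$, and to $m_jx_jI_a^{(j)}$. Since $(V+1)^2\le4V^2$, we obtain

$$|(\widehat{\mathbb E}_2-\mathbb E)[e_j(w)T]|\le\eta,\qquad|(\widehat K_j^2-K_j)(a,w-w')|\le\eta \tag{6.4}$$

for all $a\in\mathcal A_j$, $T\in\mathcal T_j(a)$ and $w,w'\in\mathcal W$.

The lemma was used at most $8d^2M$ times. By (2.1), the total failure probability is at most $1/N$. From now on we assume (6.1)–(6.4).

**Part 2: Uncertain columns have small coefficients.** No $T\in\mathcal T_j(a)$ involves $m_j$, so $\mathbb E[e_j(w_j^*)T]=0$. Thus (6.4) gives $w_j^*\in\widehat{\mathcal W}_j$.

Let $w\in\widehat{\mathcal W}_j$ and $a\in\mathcal A_j$. By (6.4), $|\mathbb E[e_j(w)T]|\le2\eta$ for all $T\in\mathcal T_j(a)$. Lemma 3.2 then yields

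$$|\theta_j^*|\,|K_j(a,w-w_j^*)|\le2\eta(1+\|\theta^*\|_1)\le4\eta.$$

Apply this to both $w$ and $\widehat w_j$, and use (6.4) and $|\theta_j^*|\le1$. We get $|\theta_j^*|u_j\le9\eta$, and therefore

$$\sum_ju_j|\theta_j^*|\le9k\eta. \tag{6.5}$$

**Part 3: The uncertainties bound the bias.** Put $f_j=\widehat w_j-w_j^*$. Since $w_j^*\in\widehat{\mathcal W}_j$, (6.4) gives $|K_j(a',f_j)|\le u_j+\eta$ for $a'\in\mathcal A_j$. Under both options, $A|a'|\le4\sqrt k$ for such $a'$. Combining Lemma 3.3 with two uses of (6.2) gives

$$|K_j(a,f_j)|\le A(u_j+\eta)+8\varepsilon+3\sqrt k\,\eta\qquad\text{for all }a\in\mathcal A. \tag{6.6}$$

Averaging over $m_j$ shows that $K_j(a,w_j^*)=\mathbb E[I_a^{(j)}x_j]$. Also $\mathbb E[\xi\mid x,m]=0$ by (1.2). Hence

$$\mathcal R(a,\widehat w,\theta)=\mathbb E\big[I_a\langle\theta^*-\theta,x\rangle\big]-\sum_j\theta_jK_j(a,f_j).$$

Suppose $\|\theta\|_1\le1$ and $\sum_ju_j|\theta_j|\le9k\eta$. By (6.3) and (6.6), every $a\in\mathcal A$ satisfies

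$$\Big|\widehat{\mathcal R}(a,\widehat w,\theta)-\mathbb E\big[I_a\langle\theta^*-\theta,x\rangle\big]\Big|\le9Ak\eta+A\eta+8\varepsilon+4\sqrt k\,\eta\le t. \tag{6.7}$$

By (6.5) and (6.7), $\theta^*$ is feasible for (2.2). Thus $\|\widehat\theta\|_1\le\|\theta^*\|_1\le1$, and (6.7) applies to $\widehat\theta$ as well. With $\Delta=\theta^*-\widehat\theta$, we conclude that

$$\big|\mathbb E[I_a\langle\Delta,x\rangle]\big|\le2t\qquad\text{for all }a\in\mathcal A. \tag{6.8}$$

**Part 4: The true instrument.** Let $S$ be the support of $\theta^*$. The inequality $\|\widehat\theta\|_1\le\|\theta^*\|_1$ gives $\|\Delta\|_1\le2\|\Delta_S\|_1\le2\sqrt k\|\Delta\|_2$. Hence $\|\Delta\|_\Sigma\ge\sqrt\lambda\|\Delta\|_2$.

Assume $\Delta\ne0$, and define

$$v=\frac{\Delta}{\|\Delta\|_\Sigma},\qquad c=\frac{\sqrt\lambda}{6V},\qquad a_i(x)=c\,v_i\,x\,w_i^*(x).$$

The identity function has BV norm $3$. So $\|a_i\|_{\rm BV}\le\sqrt\lambda|v_i|/2\le1/2$ and $|a|\le\sqrt k$. Moreover, $\mathbb E[I_a\mid x]=c\langle v,x\rangle$. Conditional independence of the masks gives

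$$\mathbb EI_a^2=c^2\Big(1+\sum_iv_i^2\,\mathbb E\big[x_i^2(w_i^*(x_i)-1)\big]\Big)\le\frac{c^2V}\lambda\le\frac1{36}.$$

By (6.1), $\widehat{\mathbb E}_1I_a^2\le1$, so $a\in\mathcal A$. For this instrument, (6.8) reads $c\|\Delta\|_\Sigma\le2t$, which proves the theorem. ∎

### 6.2 Proof of Corollary 3.5

**Error bounds.** For (a), use Option I with $\varepsilon=1/N$. On at most $N$ points, there are at most $N^{q-1}$ ways to place the breakpoints. Rounding the $q$ values to a grid of mesh $1/N$ gives a net of size at most $N^{q-1}(VN+1)^q$. Hence $s=\mathcal O(L)$, and Theorem 3.4 applies.

For the first bound in (b), use Option II, where $M=dN+1$.

For the second bound, use Option I with $\varepsilon=L^{-1/3}$, and put $r=\lceil4V^2/\varepsilon^2\rceil$. The quantiles of the observed values of $x_j$ divide $[-1,1]$ into fewer than $2r$ cells. Each cell is a single point or an interval of empirical mass at most $1/r$. On each cell, replace $w$ by one of its values there. The oscillations of $w$ on the cells sum to at most $V$, so the squared error in $\|\cdot\|_j$ is at most $V^2/r\le\varepsilon^2/4$.

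Rounding these values to multiples of $\varepsilon$ gives an explicit $\varepsilon$-net of size at most $(V/\varepsilon+2)^{2r}=e^{\mathcal O(L)}$. Again $s=\mathcal O(L)$. We run whichever option has the smaller bound.

**Running time.** In every case, $M$ is polynomial in $d$ and $N$. Each optimization involves functions only through their values at sample points. The smallest BV norm of an interpolant is the largest absolute value plus the sum of the absolute increments, and a step function attains it. In (S1), we use such an interpolant of the values on the first half.

Thus $\mathcal A$ has a second-order cone representation of polynomial size. Step (S1) consists of second-order cone programs, and so does (2.2) by conic duality.

On the sample points, $\mathcal W_\infty$ is a polytope, and $\mathcal W_q$ is a union of at most $N^{q-1}$ polytopes. Each has a linear description of polynomial size with auxiliary variables. By linear programming duality, so does the constraint over all $f$ in (S2). Hence (S2) and (S3) reduce to polynomially many linear programs. ∎

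### 6.3 Proof of Theorem 3.7

We make the first coefficient depend on a sum of many undetectable coefficients. The second moment calculation follows the one for linear functionals of sparse vectors (Collier et al., 2017). Put $n=2N$ and $r=k-1$.

**Part 1: Two designs.** Let $\alpha,\beta$ be independent uniform signs. Set $x_1=\alpha$ and $w_1^*=w^{(0)}$.

In model $b\in\{0,1\}$, the covariates $x_2,\dots,x_d$ are i.i.d. given $(\alpha,\beta)$. To generate $x_j$, draw an independent sign $\zeta_j$ with $\mathbb P(\zeta_j=1)=(2+b)/4$. Set $|x_j|=1$ if $\zeta_j=1$, and $|x_j|=1/2$ otherwise. Choose the sign of $x_j$ at random so that

$$\mathbb E[x_j\mid\zeta_j,\alpha,\beta]=(\beta+\zeta_j\alpha)/4.$$

Mask $x_j$ according to the weight $w^{(b)}$.

In both models, $\mathbb P(m_j=1,\zeta_j=\pm1\mid\alpha,\beta)=1/4$ for each sign. The law of $x_j$ given $(\zeta_j,\alpha,\beta)$ does not depend on $b$. Hence, given $(\alpha,\beta)$, the observed covariates have the same law in the two models. The conditional means, however, differ:

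$$\mu_b:=\mathbb E[x_j\mid\alpha,\beta]=\beta/4+b\alpha/8.$$

The conditional variance of $x_j$ lies between $5/8-9/64>1/4$ and $1$. For $v\in\mathbb R^d$ and $u=\sum_{j\ge2}v_j$, it follows that

$$v^\top\Sigma v\ge\Big(v_1+\frac{bu}8\Big)^2+\frac{u^2}{16}+\frac14\sum_{j\ge2}v_j^2\ge\frac14\|v\|_2^2.$$

**Part 2: Two priors.** Let $S$ be a uniform $r$-subset of $\{2,\dots,d\}$. Define

$$\gamma^2=\min\left\{\frac1{4r^2},\ \frac1{2n}\log\Big(1+\frac{d-1}{10r^2}\Big)\right\}.$$

Let $\theta^{b,S}$ equal $\gamma$ on $S$, equal $-br\gamma/8$ in coordinate $1$, and vanish elsewhere. This vector is $k$-sparse, its $\ell_1$-norm is less than $1$, and

$$\langle\theta^{b,S},x\rangle=\nu+\gamma Z_S,\qquad\nu=\frac{r\gamma\beta}4,\qquad Z_S=\sum_{j\in S}(x_j-\mu_b).$$

Under $P_{b,S}$, let $y\in\{\pm1\}$ have conditional mean $\langle\theta^{b,S},x\rangle$. By Hoeffding's lemma, this model belongs to $\mathcal M(k,\lambda,\mathcal W)$.

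Under the reference law $Q_b$, keep the same law of $(\beta,x,m)$, and let $y\in\{\pm1\}$ have conditional mean $\nu$. By Part 1, $Q_0$ and $Q_1$ induce the same law on the observed data.

**Part 3: Indistinguishability.** On the complete data $(\beta,x,m,y)$, the likelihood ratio of $P_{b,S}$ to $Q_b$ is $\Lambda_S=1+y\gamma Z_S/(1+y\nu)$. Therefore

$$\mathbb E_{Q_b}[\Lambda_S\Lambda_{S'}]=1+\gamma^2\,\mathbb E\frac{Z_SZ_{S'}}{1-\nu^2}\le1+2\gamma^2|S\cap S'|. \tag{6.9}$$

Let $\overline P_b$ be the average of $P_{b,S}^{\otimes n}$ over $S$. For independent $S,S'$, the overlap $|S\cap S'|$ is hypergeometric. Its exponential moments are at most those of a binomial with parameters $r$ and $r/(d-1)$ (Hoeffding, 1963, Theorem 4). Thus

$$1+\chi^2(\overline P_b,Q_b^{\otimes n})\le\mathbb Ee^{2n\gamma^2|S\cap S'|}\le\exp\Big(\frac{r^2(e^{2n\gamma^2}-1)}{d-1}\Big)\le e^{0.1}.$$

So $\overline P_b$ is within total variation distance $1/4$ of $Q_b^{\otimes n}$. The observed parts of $\overline P_0$ and $\overline P_1$ are then within distance $1/2$ of each other.

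The first coefficient is $0$ under $\overline P_0$ and $-r\gamma/8$ under $\overline P_1$. Any estimator therefore has error at least $r\gamma/16$, with probability at least $1/4$, for some $(b,S)$. This has the claimed order.

**Part 4: Gaussian noise.** Now let $y$ be Gaussian with the same conditional means and unit variance, under both $P_{b,S}$ and $Q_b$. We have $\gamma^2|Z_SZ_{S'}|\le1$ and $\mathbb EZ_S^4\le7r^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we replace (6.9) by

$$\mathbb E_{Q_b}[\Lambda_S\Lambda_{S'}]=\mathbb Ee^{\gamma^2Z_SZ_{S'}}\le1+\gamma^2|S\cap S'|+7\gamma^4r^2.$$

Decrease $\gamma$, if necessary, so that $70n\gamma^4r^2\le1$. When $N\ge k^2\log^2d$, this changes $\gamma$ by at most a constant factor. Now $1+\chi^2\le e^{0.2}$, which still gives total variation distance at most $1/4$. The conclusion follows as before. ∎

### 6.4 Proof of Theorem 4.1

**Part 1: Concentration.** We use the half-line reduction and the grids of Appendix 7.3. For each $r\ge0$, apply Hoeffding's inequality to the variables

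$$y_c\prod_{l\in J}m_l\mathbf 1\{x_l\in H_l\},\qquad |J|=r,$$

where each $H_l$ belongs to the grid of coordinate $l$. There are at most $2(2dN)^r$ such variables. Passing from the grids to arbitrary half-lines costs at most $\min\{1,r/N\}$. A union bound shows that, with probability at least $1-1/N$, all deviations of degree $r$ are at most $C\sqrt{(r+1)L/N}$, for every $r$.

In the expansion of $G\in\mathcal P_{B+V}$, the terms of degree $r$ have total mass at most $(B+V)^r/r!$. Summing over $r$ and choosing $C_1$ large enough gives

$$|(\widehat{\mathbb E}_1-\mathbb E)[y_cG]|\le\eta/3\qquad\text{for all }G\in\mathcal P_{B+V},\ c\in\{0,1\}.$$

For $G\in\mathcal P_B^{(j)}$, write $e_j(w)G=(1+m_jw(x_j))G-2G$. The deviation of $y_ce_j(w)G$ is then at most $\eta$, so $w_j^*$ is plausible. Moreover, for any plausible $w$, the variable $\phi=m_j(w-w_j^*)(x_j)$ satisfies

$$|\mathbb E[y_c\phi G]|\le2\eta\qquad\text{for all }G\in\mathcal P_B^{(j)}. \tag{6.10}$$

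For $|z|\le R$, we have $\|e^{zx}\|_{\rm BV}\le\kappa$ and $\|e^{zx}-1\|_{\rm BV}\le\kappa|z|$. Hence the coefficients of $y_0$ and $y_1$ in $\psi_i$ are each a difference of two members of $\mathcal P_{B_0}$. In particular, $|(\widehat{\mathbb E}_1-\mathbb E)\psi_i|\le2\eta$.

**Part 2: The analogue of Lemma 3.2.** Let $G=\prod_{l\ne j}(1+m_lf_l(x_l))\in\mathcal P_{B_0}^{(j)}$. Define $G'=\prod_{l\ne j}(1+m_lf_l'(x_l))$ by

$$f_l'(x)=w_l^*(x)(e^{-\theta_l^*x}-1)+e^{-\theta_l^*x}f_l(x).$$

Then $G'\in\mathcal P_B^{(j)}$ and $1+\pi_lf_l'=e^{-\theta_l^*x}(1+\pi_lf_l)$. Averaging over the masks other than $m_j$ and using (4.1) gives

$$\mathbb E[y_0\phi\,e^{\theta_j^*x_j}G]=\mathbb E[y_1\phi\,G'].$$

Together with (6.10), this yields

$$\big|\mathbb E[y_0\phi\,(e^{\theta_j^*x_j}-1)G]\big|\le4\eta. \tag{6.11}$$

**Part 3: Conclusion.** By (4.1),

$$\mathbb E\psi_i(a,w^*,\theta)=\mathbb E\big[m_ia(x_i)\,y_0\,(e^{\langle\theta^*,x\rangle}-e^{\langle\theta,x\rangle})\big]. \tag{6.12}$$

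This vanishes at $\theta=\theta^*$. At that point, replace the weights $w_j^*$ by plausible weights one at a time. Only indices $j\ne i$ in the support of $\theta^*$ matter. Each replacement changes the expectation by a difference of two terms of the form (6.11). Thus $|\mathbb E\psi_i(a,w,\theta^*)|\le8k\eta$, and $\theta^*$ satisfies the constraints that define $\widehat\theta$.

Since $w^*$ is plausible, $|\mathbb E\psi_i(a,w^*,\widehat\theta)|\le12k\eta$. Take $a(x)=xw_i^*(x)/(3V)$ in (6.12), multiply by $\Delta_i=\theta_i^*-\widehat\theta_i$, and sum over $i$. The result is

$$\lambda\exp(-R-e^R)\|\Delta\|_2^2\le36Vk\eta\|\Delta\|_1\le36Vk\eta\sqrt{2k}\,\|\Delta\|_2,$$

which proves the theorem. ∎

## 7 Appendix

### 7.1 Proof of Lemma 3.2

Let $\phi=m_j(w-w_j^*)(x_j)$, so that $e_j(w)=\phi+e_j(w_j^*)$. The test variables do not involve $m_j$. Hence $\mathbb E[e_j(w)T]=\mathbb E[\phi T]$.

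Since $\mathbb E[\xi\mid x,m]=0$,

$$\mathbb E[\phi T_0]=\sum_{l=1}^d\theta_l^*\,\mathbb E[\phi I_a^{(j)}x_l].$$

For $l\ne j$, the variable $\phi I_a^{(j,l)}$ does not involve $m_l$. Averaging over $m_l$ in the first term of $T_{l,w_l^*}$ gives

$$\mathbb E[\phi T_{l,w_l^*}]=\mathbb E\big[\phi\,x_l\big(I_a^{(j,l)}+m_la_l(x_l)\big)\big]=\mathbb E[\phi I_a^{(j)}x_l].$$

On the right side of (3.1), only the term $l=j$ survives. It equals $\theta_j^*K_j(a,w-w_j^*)$. ∎

### 7.2 Proof of Lemma 3.3

*Option I.* For $a\in\mathcal A$, we have $\widehat{\mathbb E}_1(I_a^{(j)})^2\le4$. By Cauchy–Schwarz, $|\widehat K_j^1(a,g)|\le2\|g\|_j$ for every $g$. Choose a difference $f'$ of two net elements with $\|f-f'\|_j\le2\varepsilon$, and let $a'\in\mathcal A_j$ be its maximizer. Since $\mathcal A$ is symmetric,

$$|\widehat K_j^1(a,f)|\le\widehat K_j^1(a',f')+4\varepsilon\le|\widehat K_j^1(a',f)|+8\varepsilon.$$

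*Option II.* On the values of $x_i$ observed in the first half, $a_i$ is a linear combination of the indicators $\mathbf 1\{x\ge c\}$. The coefficients are its first value and its increments, whose absolute values sum to at most $\|a_i\|_{\rm BV}$. Hence, on the first half, $a$ is a combination of members of $\mathcal A_j$ with total absolute coefficient at most $2|a|\le4\sqrt k$. The claim follows by linearity. ∎

### 7.3 Proof of Lemma 6.1

*Reduction to half-lines.* Write $f=f(-1)+f^+-f^-$, where $f^\pm$ are the positive and negative variations. Each is nondecreasing, and $f^\pm(x)=\int_0^{f^\pm(1)}\mathbf 1\{f^\pm(x)>u\}\,du$. So $f$ is a signed mixture of indicators of upper half-lines, with total mass at most $\|f\|_{\rm BV}$. It therefore suffices to treat indicators $f$ and $g$. We treat the positive and negative parts of $h$ separately.

*Reduction to a grid.* For each coordinate, take the empty set, $[-1,1]$, and the open and closed upper half-lines at the population quantiles of orders $1/N,\dots,(N-1)/N$. This grid has at most $2N$ sets. Every upper half-line lies between two grid sets whose probabilities differ by at most $1/N$.

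For $h\ge0$, the variable $hf(x_i)g(x_j)$ thus lies between two variables built from grid sets. By Cauchy–Schwarz, their means differ by at most $(2\mathbb Eh^2/N)^{1/2}\le C/\sqrt N$.

*Union bound.* The noise is sub-Gaussian given $(x,m)$, so $\mathbb E|h|^p\le C^pp!\,D^{p-2}$ for all integers $p\ge2$. By Bernstein's inequality, each grid variable deviates by at most $C'(\sqrt{s/N}+Ds/N)\le2C'\sqrt{s/N}$, except with probability $2e^{-s}$. There are at most $8N^2$ grid variables, counting both parts of $h$. The lemma follows. ∎
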